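# SIZES OF SUBCLASS FAMILIES IN HIGH DIMENSION: HOW FAR SPERNER'S BOUND CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

**Abstract**—The randomized subclass method has been analysed through a bound on the number of subclasses of $n$ positive samples in $\mathbf R^d$, with no restriction on the number of negative samples. For $d\ge n/4$, that bound is Sperner's number $W_n=\binom{n}{\lfloor n/2\rfloor}$. We improve it to $(d/n+o(1))W_n$, and by an exponential factor when $d/n$ is fixed below $1/2$. Examples with exponentially many negative samples limit any further improvement. They have order $2^n/n$ subclasses for $d\ge n/2$ and more than $0.288\,W_n$ for $d\ge 2n/3$. They also show that the factor $d/n$ is correct to first order as its limit approaches one. Finally, for $\sqrt n\le k\le n-2$, the least dimension in which the subclasses can be exactly the $k$-element subsets is $n-\Theta(n^2/k^2)$. Only such complete families trigger the termination test of the method.

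Subclass method  Hyper-rectangles  Sperner family  Lower bounds  Randomized algorithm  PAC learning

## 1. INTRODUCTION

The subclass method describes a class by the maximal sets of positive samples whose bounding hyper-rectangles avoid every negative sample.[1] Kudo, Yanagi and Shimbo[2] gave a randomized version and bounded its number of iterations in terms of the family $\Omega$ of these sets. Using the theorems of Sperner[3] and Lubell,[4] they proved

$$|\Omega|\le\binom{n}{\min\{2d,\lfloor n/2\rfloor\}}\tag{1}$$

for $n$ positive samples with $d$ features. They named the improvement of this bound as their main open problem.

When $d\ge n/4$, as in their character recognition experiment ($n=100$, $d=30$), the right side of (1) is $W_n=\binom n{\lfloor n/2\rfloor}$ and makes no use of geometry. The fact that hyper-rectangles have VC dimension $2d$ gives nothing better in this range.[5] The $O(m^d)$ bound on maximal empty boxes among $m$ negative samples[6,7] concerns fixed $d$ and depends on $m$. We know of no earlier improvement on $W_n$ in this range that is independent of $m$.

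This paper treats the range in which $d$ is proportional to $n$ and $m$ is unrestricted, as it is in (1). We obtain the following results for the largest possible value of $|\Omega|$, as $n\to\infty$.

1. It is at most $(d/n+o(1))W_n$. If $d/n\to1-\eta$, the fraction of $W_n$ that is lost is $\eta+o(\eta)$ for small $\eta$.
2. It is $2^{n-o(n)}$ if and only if $d\ge n/2-o(n)$. The threshold is thus twice the one suggested by (1).
3. It exceeds $0.288\,W_n$ whenever $d\ge2n/3$.
4. It is $(1-o(1))W_n$ if and only if $d\ge n-o(n)$. It equals $W_n$ if $d\ge n-1$, and only if $d\ge n-32$.

We also determine, for $\sqrt n\le k\le n-2$, the order of the largest difference $n-d$ at which the termination test of reference (2) can succeed with subclasses of size $k$. For $n/2\le d<2n/3$, our bounds on $|\Omega|$ still differ by a factor of order $\sqrt n$.

Two earlier works are close in method. Dushnik[8] studied systems of linear orders in which any point can be placed ahead of any $k$ others. Our problem differs in that each axis supplies two opposite orders, while a negative sample can exploit only one of them. Ellis, Ivan and Leader[9] used the bases of a vector space over $\mathbf F_q$ as a dense set family avoiding a local configuration. That idea, with its constant $\prod_{i\geq1}(1-q^{-i})$, is an ingredient of Theorem 3.

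## 2. SUBCLASS PROBLEMS

An instance consists of finite sets $S^+,S^-\subseteq\mathbf R^d$ with $|S^+|=n$. For $X\subseteq S^+$, let $\mathrm{Rect}(X)$ be the smallest closed axis-parallel hyper-rectangle containing $X$, with $\mathrm{Rect}(\emptyset)=\emptyset$. The set $X$ is *exclusive* if $\mathrm{Rect}(X)\cap S^-=\emptyset$. The maximal exclusive sets are the *subclasses*, and they form the family $\Omega$.

**Definition.** $F(n,d)$ is the maximum of $|\Omega|$ over all instances with $n$ positive samples in $\mathbf R^d$.

Adding a constant coordinate shows that $F(n,d)$ is nondecreasing in $d$.

Each axis gives two *lists* of $S^+$, sorted by increasing and by decreasing coordinate, with ties broken arbitrarily. A set $Z$ *shields* a set $K$ in a list if some point of $Z$ precedes all points of $K$. The restrictions that we prove on $\Omega$ all come from the following observation.

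**Proposition 1.** Let $Z,K\subseteq S^+$ be disjoint and nonempty. Suppose that $Z$ shields $K$ in both lists of every axis, except for at most $|K|-1$ axes. If $Z\cup(K-\{x\})$ is exclusive for every $x\in K$, then $Z\cup K$ is exclusive.

*Proof.* Let $y\in\mathrm{Rect}(Z\cup K)$. On a nonexceptional axis, the coordinate of $y$ lies in the range of $Z$. On an exceptional axis, it lies in the range of $Z$ together with one suitable point of $K$. At most $|K|-1$ points of $K$ are used in this way. Hence $y\in\mathrm{Rect}(Z\cup(K-\{x\}))$ for some $x\in K$, and $y\notin S^-$. □

The next proposition is a partial converse. Each restriction of this kind that we accept saves one dimension.

**Proposition 2.** Let an $n$-element set $V$ contain $t$ disjoint *blocks*, each of size at least two. Let $\Delta$ be a nonempty family of subsets of $V$, closed under taking subsets. Suppose that no minimal nonmember of $\Delta$ contains a whole block. Then $\Delta$ is the family of exclusive sets of an instance in $\mathbf R^{n-t}$.

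*Proof.* Choose a root in each block, and index the axes by the $n-t$ elements of $V$ that are not roots. Place each such element $v$ at the unit vector $e_v$. Place each root at $-\sum e_v$, where the sum runs over the other elements of its block. On every axis, one sample has value $1$, at most one has value $-1$, and the rest have value $0$.

For each minimal nonmember $C$, we define a negative sample $y_C$ such that

$$y_C\in\mathrm{Rect}(X)\iff C\subseteq X.$$

If $|C|=1$, take the point itself, which is the unique extreme point at one end of some axis. Otherwise, let $y_C$ be a sum with one term for each element of $C$. A nonroot $v$ contributes $e_v$. A root contributes $-e_u$, where $u$ is an element of its block outside $C$.

These terms use distinct axes, and each forces the corresponding element to belong to $X$. Conversely, if $C\subseteq X$, then $|X|\ge2$, so the range of $X$ on every axis contains $0$. Hence $y_C\in\mathrm{Rect}(X)$. □

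For example, a block of three becomes $(1,0)$, $(0,1)$, $(-1,-1)$. Its pairs can be forbidden separately by the negative samples $(1,1)$, $(1,-1)$, $(-1,1)$. The triple alone cannot be forbidden, since the rectangles of the pairs cover its square.

## 3. SIZES OF SUBCLASS FAMILIES

### 3.1. *An upper bound*

We use two standard inequalities. By Harris's inequality,[10] increasing events of independent bits hold simultaneously with probability at least the product of their probabilities. By the bounded differences inequality,[11] if changing one of $M$ independent variables changes a function by at most $D$, then a deviation of at least $a$ from its mean, in a given direction, has probability at most $\exp(-2a^2/(MD^2))$.

**Theorem 1.** Fix an integer $r\ge1$ and $\beta>0$. If $d\le\left(\frac r{r+1}-\beta\right)n$, then

$$F(n,d)\le\left(1-\frac1r+o(1)\right)W_n .$$

For $r=1$, there is $c=c(\beta)>0$ such that $F(n,d)\le e^{-cn}W_n$ for all large $n$.

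The proof refines Lubell's random ordering argument. We find many small sets $K$ to which Proposition 1 applies, and rotate the positions of their points in the ordering.

*Proof.* Fix $0<\xi<1/4$ and put $\kappa=(\beta/2)3^{-r}e^{-16/\beta}$. We call a quantity *negligible* if it is at most $e^{-cn}$ for large $n$, where $c>0$ and the threshold for $n$ depend only on $r,\beta,\xi$.

Give the positive samples independent uniform times $\tau_x\in[0,1]$. A sample is *early* if $\tau_x<1/3$ and *late* if $\tau_x>2/3$. Let $I=1$ if, for some $\theta\in[1/3,2/3]$, the set $\{x:\tau_x\le\theta\}$ is a subclass with more than $r$ points. Otherwise, let $I=0$.

Each subclass is an initial segment of the time order with probability at least $1/W_n$, and these events are disjoint. The number of sets with size outside $[0.4n,0.6n]$ is a negligible multiple of $W_n$. Also, except with negligible probability, fewer than $0.4n$ samples are early and fewer than $0.4n$ are late. Therefore

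$$|\Omega|/W_n\le\Pr\{I=1\}+\text{negligible}.\tag{2}$$

We shall *inspect* samples, that is, reveal their times one by one, with each choice depending only on earlier answers. The successive indicators of being early are independent and have mean $1/3$. Applying the bounded differences inequality to the first $\lceil\gamma n\rceil$ of them gives

$$\Pr\{\text{at least }\gamma n\text{ are inspected and at most }\gamma n/6\text{ of them are early}\}\le e^{-\gamma n/18}.\tag{3}$$

*Step 1: Fronts of lists.* The *front* of a list is its initial segment up to and including its first early point, or the whole list if there is none. We claim that, for a sufficiently small constant $\lambda>0$, the following statement fails with negligible probability:

$$\text{the fronts of any set of at most }\lambda n\text{ lists cover fewer than }\xi\kappa n\text{ points.}\tag{4}$$

For a fixed set of lists, read each one as far as its first early point. This finds at most $\lambda n$ early points. If $\lambda\le\xi\kappa/6$, then (3) bounds the probability of failure by $e^{-\xi\kappa n/18}$. There are at most $2n$ lists, and hence at most $(2e/\lambda)^{\lambda n}$ sets to consider. For small $\lambda$, this number is at most $e^{\xi\kappa n/36}$, which proves the claim.

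Fix such a $\lambda$. Choose integers $h$ and $L$ with

$$2(2/3)^h\le\lambda/2,\qquad 2h/L\le\beta/12 .$$

*Step 2: Removal of influential samples.* Start afresh with no sample inspected. At any moment, the *residual list* of a list consists of the uninspected points preceding its first inspected early point. If there is no inspected early point, it consists of all uninspected points. Its first $h$ entries, or all of them if there are fewer, form its *head*. As long as some point lies in more than $L$ heads, inspect one such point, chosen by a fixed rule.

The total length of the heads is initially at most $2nh$ and never increases. It falls by more than $L$ whenever the inspected point is early. Thus at most $\beta n/12$ early points are found. By (3), except with negligible probability, fewer than $\beta n/2$ points are inspected.

Condition on any such outcome $\mathcal H$, and fix the resulting residual lists and heads. The set $V$ of uninspected points has independent uniform times, and each of its points lies in at most $L$ heads.

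*Step 3: Small trees.* Form a multigraph on $V$. An axis with two nonempty residual lists gives an edge joining their first entries. An axis with just one nonempty residual list gives a loop at its first entry. Other axes give no edge.

A component that is not a tree has at least as many edges as vertices. The number of tree components is therefore at least

$$|V|-d\ge\frac n{r+1}+\frac{\beta n}2.$$

At most $n/(r+1)$ components have more than $r$ vertices. Hence there are $b\ge\beta n/2$ tree components with at most $r$ vertices. Call their vertex sets *blocks*.

A block $K$ has exactly $|K|-1$ edges. A list, or its head, is *foreign* to $K$ if its axis is not one of these edges. A foreign head cannot begin with a point of $K$.

Call $K$ *split* if one of its points is late and all the others are early. A split block $K$ is

- *active* if the early points outside $K$ shield $K$ in every foreign list;
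- *ready* if, in every foreign head meeting $K$, an early entry precedes all points of $K$.

Let $N$ and $R$ count the active and the ready blocks, and put $\mu=\mathbf E[R\mid\mathcal H]$. No inspected early point precedes an entry of a residual list. Thus every active block is ready, and $N\le R$.

*Step 4: Many blocks are active.* For a foreign head meeting $K$, let $j\ge1$ be the number of entries before its first point of $K$. Let $w(K)$ be the sum of $(2/3)^j$ over these heads. Within one head, different blocks have different values of $j$, so

$$\sum_K w(K)\le2d\sum_{j\ge1}(2/3)^j\le4n.$$

A block is split with probability at least $3^{-r}$, independently of the times outside it. By Harris's inequality and $1-z\ge e^{-2z}$ for $0\le z\le2/3$, it is ready with probability at least $3^{-r}e^{-2w(K)}$. Convexity gives

$$\mu\ge3^{-r}b\,e^{-8n/b}\ge\kappa n.$$

Call a list *open* if its head has $h$ entries, none of them early. The conditional expected number of open lists is at most $\lambda n/2$. Changing one time changes this number by at most $L$, and changes $R$ by at most $1+hL$. Hence, except with negligible probability, at most $\lambda n$ lists are open and $R\ge(1-\xi)\mu$.

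Suppose that $K$ is ready but not active. In some foreign list, no early point precedes the first point $x$ of $K$. Then $x$ lies in both the front and the residual list. Since $K$ is ready, $x$ is not in the head. The head therefore has $h$ entries, all preceding $x$, and the list is open.

So every ready but inactive block meets the front of an open list. If (4) also holds, there are fewer than $\xi\kappa n\le\xi\mu$ such blocks. Consequently, outside an event of negligible unconditional probability,

$$N\ge(1-2\xi)\mu.\tag{5}$$

*Step 5: Rotation.* Fix a block $K$, and rotate the times of its points cyclically. This preserves the conditional distribution and the event that $K$ is active. We claim that, when $K$ is active, at least one of the $|K|$ rotations has $I=0$.

Suppose not. Each $x\in K$ is the late point in one rotation. That rotation gives a subclass $Z_x\cup(K-\{x\})$, where

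$$Z_x=\{z\notin K:\tau_z\le\theta_x\},\qquad \theta_x\in[1/3,2/3].$$

The sets $Z_x$ are nested. Let $Z=Z_{x_0}$ be the smallest. It contains every early point outside $K$. It is nonempty, because the corresponding subclass has more than $r$ points. Each set $Z\cup(K-\{x\})$ lies in a subclass and so is exclusive. By Proposition 1, $Z\cup K$ is exclusive. This contradicts the maximality of $Z\cup(K-\{x_0\})$ and proves the claim.

Since $|K|\le r$, summing over the blocks gives

$$\mathbf E[IN\mid\mathcal H]\le(1-1/r)\,\mathbf E[N\mid\mathcal H]\le(1-1/r)\mu.$$

By Markov's inequality, the conditional probability that $I=1$ and (5) both hold is at most $(1-1/r)/(1-2\xi)$. Averaging over $\mathcal H$ and using (2), we obtain

$$\frac{|\Omega|}{W_n}\le\frac{1-1/r}{1-2\xi}+\text{negligible}.$$

For $r=1$, the first term vanishes. For $r>1$, take $\xi$ arbitrarily small. □

**Corollary 1.** As $n\to\infty$, uniformly in $d$,

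$$F(n,d)\le\left(\frac dn+o(1)\right)W_n.$$

*Proof.* Fix a small $\beta>0$. If $d/n>1-2\beta$, Sperner's theorem gives $F(n,d)/W_n\le d/n+2\beta$. Otherwise, take the least $r\ge1$ with $d/n\le r/(r+1)-\beta$. Then $r\le1/\beta$ and $1-1/r\le d/n+\beta$. Apply Theorem 1 to these finitely many values of $r$, and let $\beta$ tend to zero. □

### 3.2. *Lower bounds*

The exponential improvement in Theorem 1 ends at $d=n/2$.

**Theorem 2.** If $n\ge2$ and $d\ge n/2$, then $F(n,d)\ge W_{\lfloor n/2\rfloor}W_{\lceil n/2\rceil}$. This product has order $2^n/n$.

*Proof.* Divide $V$ into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Form $\lfloor n/2\rfloor$ blocks, each with one element of $A$ and one of $B$. Let $\Delta$ consist of the sets containing at most half of $A$ and at most half of $B$. A minimal nonmember lies within $A$ or within $B$, so Proposition 2 applies. The maximal members of $\Delta$ are counted by the stated product. □

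The threshold $n/2$ does not depend on having very many negative samples. Cut $A$ and $B$ into $O(n/\log n)$ parts of size at most $\log_2n$, and allow at most half of each part. The same construction then uses at most $n^2$ negative samples and gives $2^{n-o(n)}$ subclasses.

Theorem 2 loses a factor of order $\sqrt n$ against $W_n$ because it imposes two separate size constraints. With blocks of three or more elements, a single size constraint can be enforced through linear dependence. For a prime power $q$, put

$$c_q=\prod_{i\ge1}(1-q^{-i}).$$

We have $c_2>0.288$ and $c_q\ge1-1/(q-1)$.

**Theorem 3.** Let $q$ be a prime power, $d\ge qn/(q+1)$ and $1\le k\le n$. Some instance in $\mathbf R^d$ has at least $c_q\binom nk$ subclasses of size $k$. In particular, $F(n,d)\ge c_qW_n$.

*Proof.* Take $t=\lfloor n/(q+1)\rfloor$ disjoint blocks of size $q+1$ in $V$, so that $n-t\le d$. Label the elements of each block by $q+1$ pairwise nonproportional nonzero linear forms on $\mathbf F_q^2$.

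Let $U\subseteq\mathbf F_q^V$ be the following linear space. On each block, a member of $U$ lists the values of these forms at some point of $\mathbf F_q^2$, chosen separately for that block. Outside the blocks its entries are arbitrary. The kernels of the $q+1$ forms cover $\mathbf F_q^2$. Hence *every vector of $U$ has a zero entry in every block*.

For $X\subseteq V$, let $U(X)$ be the subspace of vectors of $U$ that vanish outside $X$, and put

$$a(X)=\sum_{\text{blocks }K}\min\{|X\cap K|,\,q-1\}.$$

A block contributes $2$ to $\dim U(X)$ if it lies in $X$, contributes $1$ if exactly one of its elements is missing, and otherwise contributes $0$. Therefore

$$\dim U(X)=|X|-a(X).\tag{6}$$

Choose independent uniformly random linear forms $f_1,\dots,f_k$ on $U$. Let $X\in\Delta$ when $a(X)\le k$ and the map

$$(f_1,\dots,f_{k-a(X)}):U(X)\longrightarrow\mathbf F_q^{\,k-a(X)}\tag{7}$$

is injective. Passing to a subset of $X$ shrinks $U(X)$ and does not increase $a(X)$. Thus $\Delta$ is closed under taking subsets. It contains the empty set.

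Suppose that a nonmember $C$ contains a block $K$. Removing one element of $K$ leaves $a(C)$ unchanged. If $a(C)>k$, any such removal leaves a nonmember. Otherwise, (7) has a nonzero kernel vector $u$, and removing an element of $K$ at which $u$ vanishes leaves a nonmember. So $C$ is not minimal. By Proposition 2, $\Delta$ is the family of exclusive sets of an instance, for every choice of the forms.

By (6), every member of $\Delta$ has at most $k$ elements. Each member of size $k$ is therefore a subclass. For $|X|=k$, the map (7) is given by a uniformly random square matrix of order $k-a(X)$. It is invertible with probability

$$\prod_{i=1}^{k-a(X)}(1-q^{-i})\ge c_q.$$

The expected number of subclasses of size $k$ is thus at least $c_q\binom nk$, and some choice of the forms attains this number. □

**Corollary 2.** Let $d/n\to1-\eta$, where $0<\eta<1$. Every limit point of $F(n,d)/W_n$ lies between $1-\eta-o(\eta)$ and $1-\eta$, where $o(\eta)$ refers to $\eta\to0$. Moreover, $F(n,d)=(1-o(1))W_n$ if and only if $d\ge n-o(n)$.

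*Proof.* The upper bounds follow from Corollary 1. For the first lower bound, apply Theorem 3 with the largest prime $q<1/\eta-1$. The prime number theorem gives $q\eta\to1$ as $\eta\to0$, so $c_q\ge1-\eta-o(\eta)$. If $d\ge n-o(n)$, Theorem 3 eventually applies for every fixed $q$, and $c_q\to1$ as $q\to\infty$. □

Table 1 shows some of the resulting values.

**Table 1.** Asymptotic bounds on $F(n,d)/W_n$. Bound (1) gives $1$ in every row.

| Limit of $d/n$ | Lower bound | Upper bound |
|---|---|---|
| $(1/4,\,1/2)$ | — | exponentially small |
| $(1/2,\,2/3)$ | order $n^{-1/2}$ | $1/2$ |
| $(2/3,\,3/4)$ | $0.288$ | $2/3$ |
| $(3/4,\,4/5)$ | $0.560$ | $3/4$ |
| $(4/5,\,5/6)$ | $0.688$ | $4/5$ |
| $(9/10,\,10/11)$ | $0.876$ | $9/10$ |

## 4. LIMITS OF THE RANDOMIZED ALGORITHM

One iteration of the algorithm in reference (2) scans $S^+$ in a uniformly random order and keeps each sample whose addition preserves exclusiveness. Let $P(X)$ be the probability that it produces the subclass $X$.

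### 4.1. *Number of permutations*

The PAC criterion requires that, with probability at least $1-\delta$, the subclasses not yet found have total $P$-probability below $\varepsilon$. Theorem 3 of reference (2) states that $(|\Omega|\ln2+\ln(1/\delta))/\varepsilon$ iterations suffice. Let $s(n,d)$ be the least number that suffices for every instance.

**Corollary 3.** Fix $\varepsilon,\delta\in(0,1)$, and let $n$ be large.

1. If $d\le(1/2-\beta)n$ for fixed $\beta>0$, then $s(n,d)\le(2-c)^n$ for some $c=c(\beta)>0$.
2. If $d\ge n/2$, then $s(n,d)$ is at least of order $2^n/n$.
3. If $d\ge2n/3$ and $\varepsilon<c_2$, then $s(n,d)=\Theta(2^n/\sqrt n)$.

*Proof.* The upper bounds follow from the quoted result, together with Theorem 1 or Sperner's theorem.

In the instance of Theorem 2, $P$ is uniform, because $\Delta$ is invariant under permutations of $A$ and of $B$. More than $(1-\varepsilon)|\Omega|$ iterations are therefore necessary.

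For the last lower bound, use Theorem 3 with $q=2$ and $k=\lfloor n/2\rfloor$. A subclass is produced whenever its points come first in the permutation, so $P(X)\ge1/W_n$. After $s$ iterations, the missing subclasses have total probability at least $c_2-s/W_n$. Hence $s>(c_2-\varepsilon)W_n$ is necessary. □

### 4.2. *The termination condition*

The algorithm stops early when the sum of $1/\binom n{|X|}$ over the subclasses found reaches $1$. By the equality case of Lubell's inequality, this happens exactly when they are all the $k$-element subsets of $S^+$, for some $k$.

To recall the reason, equality means that every maximal chain of subsets meets the family. Let $X$ be a member, and let $X'$ arise from it by exchanging one element. A chain through $X\cap X'$, $X'$ and $X\cup X'$ can meet the family only at $X'$, so $X'$ is also a member.

Let $d(n,k)$ be the least dimension in which $\Omega$ can consist of all $k$-element subsets. For $2\sqrt n\le k\le n-2$, Dushnik's theorem[8] says that $n-\Theta(n/k)$ linear orders are necessary and sufficient to put any point above any $k$ others in at least one order. Use these orders as axes, and place a negative sample at the upper corner of the hyper-rectangle of each $(k+1)$-element set. This saves order $n/k$ dimensions. The true saving is of the order of its square.

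**Theorem 4.** For $\sqrt n\le k\le n-2$,

$$\frac{n^2}{2304\,k^2}\le n-d(n,k)<\frac{8n^2}{k^2}.$$

The right inequality uses the familiar random choice and repair of a transversal.[12] The left one uses translates of a parabola, as in the Sidon sets of Erdős and Turán,[13] in the manner of a superimposed code.[14]

*Proof of the right inequality.* Suppose that $\Omega$ consists of all $k$-element sets and that $n-d\ge8n^2/k^2$. For each axis, join the first entries of its two lists by an edge. The resulting multigraph on $S^+$ has at least $n-d$ tree components.

Put $\rho=k/(2n)$. For a tree component $K$, call a list foreign if its axis is not an edge of $K$. Let $w(K)$ be the sum of $(1-\rho)^j$ over the foreign lists, where $j\ge1$ is the number of entries before the first point of $K$. Different components have different values of $j$ in a given list, so

$$\sum_K\bigl(|K|+w(K)\bigr)\le n+2n\frac{1-\rho}{\rho}\le\frac{4n^2}k.$$

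Some tree component therefore satisfies $|K|+w(K)\le k/2$.

Put each point outside $K$ into $Z$ independently with probability $\rho$. Then add the first entry of each foreign list in which $K$ is not yet shielded. The expected size of $Z\cup K$ is at most $\rho n+w(K)+|K|\le k$.

Take an outcome of size at most $k$, and enlarge $Z$ outside $K$ until $|Z\cup K|=k+1$. Now $Z$ is nonempty, and every $k$-element set is exclusive. Proposition 1 makes $Z\cup K$ exclusive, a contradiction.

*Proof of the left inequality.* Apply Proposition 2 to the sets of size at most $k$, with $V$ as the only block. Since $k+1<n$, this gives $d(n,k)\le n-1$, which suffices when $n/k<48$.

Otherwise, Bertrand's postulate gives an odd prime $p$ with

$$\frac n{32k}\le p\le\frac n{16k}.$$

We construct an instance in dimension $n-p^2$.

For $z\in\mathbf F_p^2$, put $B(z)=\{z+(a,a^2):a\in\mathbf F_p\}$. This set contains $z$, and each point lies in exactly $p$ such sets. A nonzero vector has at most one representation as $(a-a',a^2-a'^2)$. Hence two different sets $B(z)$ share at most one point.

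Let $g=\lfloor n/p^2\rfloor$. Since $k\ge\sqrt n$, we have $g\ge256$. Divide the positive samples into groups $G_i=\{i\}\times\mathbf F_p^2$ for $1\le i\le g$, and $n-gp^2$ leftover samples. Give the samples distinct coordinates on every axis, subject to two rules.

- Each leftover sample has its own axis, on which it is highest.
- For $1\le i<g$ and $z\in\mathbf F_p^2$, there is an axis $[i,z]$. Its $p$ highest samples form $\{i\}\times B(z)$, with $(i,z)$ highest of all. Its lowest sample is $(i+1,z)$.

There are $n-p^2$ axes. For each set $T$ of $k+1$ samples, we construct a point $y_T\in\mathrm{Rect}(T)$ that lies in the hyper-rectangle of no $k$ samples. Taking these points as $S^-$ will finish the proof.

There are $\lfloor g/2\rfloor\ge n/(4p^2)$ disjoint pairs of consecutive groups. Thus some $i<g$ satisfies

$$u:=|T\cap(G_i\cup G_{i+1})|\le\frac{4p^2(k+1)}n\le\frac p2.$$

Assign axes to the points of $T$ as follows.

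- A leftover sample receives its own axis.
- A sample $(j,z)$ receives $[j,z]$ if $j<i$, and $[j-1,z]$ if $j>i$.
- A sample $x\in T\cap G_i$ receives every axis $[i,z]$ for which $T\cap(\{i\}\times B(z))=\{x\}$ and $(i+1,z)\notin T$.

No axis is assigned twice. In the last case, there are $p$ values of $z$ with $x\in\{i\}\times B(z)$. Each other point of $T\cap(G_i\cup G_{i+1})$ rules out at most one of them. So $x$ receives at least $p-u+1>u$ axes.

On an axis assigned to $x$, give $y_T$ the coordinate of $x$. On the other axes, use the coordinate of any point of $T$. Then $y_T\in\mathrm{Rect}(T)$.

Suppose that $y_T\in\mathrm{Rect}(X)$ for some $X\subseteq S^+$. Each point of $T-G_i$ is the unique highest or lowest sample on its assigned axis, so $T-G_i\subseteq X$. If also $T\cap G_i\subseteq X$, then $|X|\ge k+1$.

Otherwise, take $x\in(T\cap G_i)-X$. On each axis $[i,z]$ assigned to $x$, the set $X$ has a point above $x$, and this point lies in $(\{i\}\times B(z))-\{x\}$. These sets are pairwise disjoint. Hence $|X\cap G_i|>u\ge|T\cap G_i|$, and again $|X|\ge k+1$. □

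**Corollary 4.** Let $n\ge66$. Then $F(n,d)=W_n$ if $d\ge n-1$, and $F(n,d)<W_n$ if $d\le n-33$.

*Proof.* By Lubell's inequality and its equality case, $|\Omega|=W_n$ exactly when $\Omega$ consists of all sets of size $k$, where $k=\lfloor n/2\rfloor$ or $\lceil n/2\rceil$. For these values, Theorem 4 gives $0<n-d(n,k)<33$. □

## 5. CONCLUSIONS

We examined how far the bound of Kudo, Yanagi and Shimbo can be improved when the number of features is proportional to the number of positive samples and the negative samples are unrestricted. For a fixed ratio $1/4\le d/n<1/2$, it can be improved exponentially. From $d=n/2$ onward, at most a factor of order $\sqrt n$ can be gained. From $d=2n/3$ onward, only a constant factor can be gained, and their bound on the number of permutations has the right order for fixed $\delta$ and fixed $\varepsilon\le0.288$. Their termination test, on the other hand, can succeed with subclasses of size $\lfloor n/2\rfloor$ only when $d\ge n-O(1)$.

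We have not determined the asymptotic value of $F(n,d)/W_n$ for a fixed ratio $2/3\le d/n<1$, nor its order for $1/2\le d/n<2/3$. The second question is related to counting prime implicants. For the positive samples $\pm e_1,\dots,\pm e_d$, the subclasses occupying a given set of at least two axes are prime implicants of one Boolean function. The classical bounds of Chandra and Markowsky[15] on the number of prime implicants also differ by a square-root factor.
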